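\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\fs{f^\star}
\def\Ps{\Phi^\star}
\def\T{\mathbb T}
\def\R{\mathbb R}
\def\eps{\varepsilon}

\title{An Area Law for Quorum Percolation\\ in Two-Dimensional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quorum percolation is solved on random graphs but applied to neural cultures, which are two-dimensional. We find the ignition threshold of $N$ randomly placed neurons on a two-dimensional torus, with random directed synapses of finite range. The number $N_\lambda$ of neurons within range tends to infinity, the quorum and the mixed Poisson degree distribution are fixed, and the random-graph response is assumed to have a single van der Waals loop. For $N\ll(N_\lambda/\log N_\lambda)^{4/3}$ the threshold has Gaussian fluctuations that do not depend on the geometry. For $N\gg N_\lambda^{4/3}$ and $\log N\ll N_\lambda$ it obeys an asymptotically exact area law: ignition occurs when $N_\lambda A/\Ps=\log(N/N_\lambda^{4/3})$, where $A$ is the area of the lower lobe of the self-consistency map and $\Ps$ is the activity at the spinodal. For $\log N\sim\xi N_\lambda$ the threshold converges to a continuous function of $\xi$. This function approaches the Maxwell point exponentially fast if that point is positive, and reaches zero at a finite $\xi$ if it is negative.
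\end{abstract}

A network of threshold elements can turn a small change of stimulus into a global response. Cultured neurons do so: when a pulse excites a fraction $f$ of them, the activity either stays near the stimulated cells or invades the dish. Cohen \emph{et al.} \cite{Cohen} described this by quorum percolation (QP), in which a neuron fires once $m$ of its inputs have fired. On a random directed graph the final activity solves a self-consistency equation, as Amini proved \cite{Amini}. The solutions form a van der Waals loop, and ignition occurs at the end $\fs$ of the lower branch, the spinodal, rather than at the Maxwell point. This picture is used to infer the connectivity of cultures.

A culture, however, is flat and its axons have finite length. The use of a random graph rests on a heuristic estimate of Tlusty and Eckmann \cite{TE}. They argued that a metric network is ignited by a nucleus as wide as the connection range. They predicted that $\fs$ is lowered by an amount of order $(\log N/N_\lambda)^{1/2}$, and that in very large networks the threshold decays like $N_\lambda/\log N$. Simulations at fixed degree do show a passage from mean-field ignition to nucleation \cite{Zhang}. Nucleation by disorder has been studied non-rigorously in random-field magnets \cite{MS,NBT}. For geometric graphs with degree and quorum of order $\log N$, Falgas-Ravry and Sarkar \cite{FS} proved a variational sufficient condition for ignition.

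Here we determine the threshold of the sparse directed metric network. Geometry enters already at $N\approx N_\lambda^{4/3}$. Beyond this size, and as long as $\log N\ll N_\lambda$, the shift has exponent $2/3$ and an explicit constant. The constant is explicit because, in two dimensions, the cost of the most likely nucleus equals an area that can be read off the random-graph equation. This is an instance of the dimensional reduction of Parisi and Sourlas \cite{PS}, which we prove directly.

\section{Model}

We use the metric network of \cite{TE}, with weights that allow a broad degree distribution. Neurons form a Poisson process of density $n$ on $\T=(\R/L\mathbb Z)^2$, where $L\ge10$ is an integer, and $N=nL^2$. The vicinity function $J$ is a smooth, radially nonincreasing probability density supported in the unit disc. Put
\[
\lambda^2=\int|x|^2J(x)\,dx,\qquad N_\lambda=\pi\lambda^2n .
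\]
The neurons carry independent copies $\omega_x$ of a weight $\omega>0$ with finite mean. Given positions and weights, the numbers of synapses from $y$ to $x\ne y$ are independent Poisson variables of mean $\omega_xJ(x-y)/n$. The in-degree distribution thus tends to $p_k=\mathbb E[e^{-\omega}\omega^k/k!]$. Gamma weights give any mean $\bar k$ and any variance $\sigma^2>\bar k$, including the values $\bar k=50$, $\sigma=15$ of \cite{Cohen}.

Each neuron is excited externally with probability $f$, independently, and these choices are coupled monotonically in $f$. Any other neuron fires once at least $m\ge2$ of its synapses come from fired neurons. Let $\Phi_N(f)$ be the final number of fired neurons divided by $N$. All limits are as $n\to\infty$ with $L=L(n)$, while $J$, $m$ and the law of $\omega$ are fixed. We write w.h.p.\ for ``with probability tending to one''.

The random-graph equation is $\Phi=F(\Phi)$, where
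\[
F(u)=F_f(u)=f+(1-f)\Psi(u),\qquad \Psi(u)=\mathbb P\{\mathrm{Poisson}(\omega u)\ge m\},
\]
and $\Psi(u)=0$ for $u<0$. We assume throughout the shape found in \cite{Cohen} below the critical quorum:

\medskip\noindent
\textbf{(S)} On $[0,1]$ the curve $f(\Phi)=(\Phi-\Psi(\Phi))/(1-\Psi(\Phi))$ has exactly two critical points, a nondegenerate maximum $\Ps$ and a minimum $\Phi^\circ>\Ps$.
\medskip

\noindent
For constant or gamma weights, (S) holds whenever the curve is not monotone. Indeed, the numerator $1-\Psi-(1-\Phi)\Psi'$ of its slope has derivative $-(1-\Phi)\Psi''$, which then has a single, simple sign change. Put
\[
\fs=f(\Ps),\qquad a=1-\Psi(\Ps),\qquad b=\tfrac12(1-\fs)\Psi''(\Ps)>0 .
\]
For $f<\fs$ let $\Phi_-$ be the smallest fixed point of $F$. For $f(\Phi^\circ)<f<\fs$ there are two more, with $\Phi_-<\Ps<\Phi_u<\Phi^\circ<\Phi_+$. The two lobes between $F$ and the diagonal have areas
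\[
A(f)=\int_{\Phi_-}^{\Phi_u}(u-F(u))\,du,\qquad A_+(f)=\int_{\Phi_u}^{\Phi_+}(F(u)-u)\,du .
\]
The first decreases with $f$ and the second increases. They are equal at the \emph{Maxwell point} $f_M$, which may be negative. The \emph{ignition threshold} of the network is
\[
f_N=\inf\{f:\Phi_N(f)>(\Ps+\Phi^\circ)/2\}.
\]

\begin{theorem}\label{T1}
Assume \textup{(S)}.

\textup{(a)} If $N^{3/4}\log N=o(N_\lambda)$, then $\sqrt N(\fs-f_N)$ converges in law to a centered Gaussian of variance $\Ps/a^2$.

\textup{(b)} If $\ell:=\log(N/N_\lambda^{4/3})\to\infty$ and $\log N=o(N_\lambda)$, then in probability
\begin{equation}\label{area}
\frac{N_\lambda A(f_N)}{\Ps\,\ell}\to1,\qquad\text{that is,}\qquad
\fs-f_N=\frac{1+o(1)}a\Big(\frac{3\sqrt b\,\Ps\,\ell}{4N_\lambda}\Big)^{2/3}.
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Assume \textup{(S)}. There is a continuous nonincreasing function $f_c:(0,\infty)\to[0,\fs)$, given by \eqref{fc}, such that $f_N\to f_c(\xi)$ in probability whenever $\log N/N_\lambda\to\xi$. Moreover:

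\textup{(i)} $A(f_c(\xi))\sim\Ps\xi$ as $\xi\to0$.

\textup{(ii)} If $f_M>0$, there are $c,C>0$ with $e^{-C\xi}\le f_c(\xi)-f_M\le e^{-c\xi}$ for all large $\xi$.

\textup{(iii)} If $f_M<0$, then $f_c(\xi)=0$ for all large $\xi$.
\end{theorem}

\section{Thresholds and Noise}

We first remove the synapses, by a device familiar from epidemic and influence models \cite{Sellke,KKT}. Give each neuron an independent uniform mark $U_x\in[0,1]$. For a function $v:\T\to[0,1]$ define the measures
\[
\rho_v=\frac1n\sum_{x:\,U_x\le v(x)}\delta_x,\qquad \zeta_v=\rho_v-v\,dx .
\]
Iterating $\varphi\mapsto J*\rho_{F(\varphi)}$ from $0$ gives the least solution $\varphi$ of
\begin{equation}\label{field}
\varphi=J*\rho_{F(\varphi)}=J*\big(F(\varphi)+\zeta_{F(\varphi)}\big).
\end{equation}

\begin{lemma}
For each $f$, $\Phi_N(f)$ has the law of the average of $\varphi$ over $\T$.
\end{lemma}

\begin{proof}
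Fix the positions. For a set $S$ of neurons and $x\notin S$, consider the event that $x$ is excited externally or has at least $m$ synapses from $S$. These events increase with $S$ and are independent for different $x$. Their probabilities are $F(\varphi_S(x))$, where $\varphi_S(x)=n^{-1}\sum_{y\in S}J(x-y)$. The same is true of the events $\{U_x\le F(\varphi_S(x))\}$. In both models, the probability of a given firing history is therefore the same product, over $x$, of increments of these probabilities.
\end{proof}

An \emph{exploration} is a sequence $v_0\le v_1\le\cdots$ of functions $\T\to[0,1]$ in which $v_0$ is a constant and $v_{t+1}$ is determined by the marked points below $v_t$. We write $\zeta_t=\zeta_{v_t}$.

\begin{lemma}\label{noise}
Suppose that $v_t-v_0\le\eta$ for all $t$, and let $g$ be bounded and deterministic. Then $M_t=\langle g,\zeta_t-\zeta_0\rangle$ is a martingale of variance at most $\eta\|g\|_2^2/n$. With probability at least $1-2e^{-y}$,
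\[
\sup_t|M_t|\le\|g\|_2\sqrt{2\eta y/n}+\|g\|_\infty\,y/n .
\]
The same bounds hold for $\langle g,\zeta_t\rangle$, with $\eta=1$.
\end{lemma}

\begin{proof}
Given the points below $v_t$, those between $v_t$ and $v_{t+1}$ form a Poisson process. Hence $M_t$ and
$\exp\big(\theta M_t-n\int(v_t-v_0)(e^{\theta g/n}-1-\theta g/n)\big)$
are martingales. Apply the maximal inequality and optimize over $\theta$ as in Bernstein's inequality. For the last claim, start the exploration at $0$.
\end{proof}

\begin{lemma}\label{dich}
Let $\log N=o(n)$ and $f\to\fs$, and fix a small $\eta>0$. There is an exploration with $v_0=\Ps-\eta$ and $v_t\le\Ps+\eta$ such that w.h.p.\ one of the following holds: $\varphi\ge\Phi^\circ$ everywhere, or $\varphi=\Ps+o(1)$ uniformly and $F(\varphi)=\lim_tv_t$.
\end{lemma}

\begin{proof}
Cut $\T\times[0,1]$ into cubes of a fixed small side. Since $\log N=o(n)$, w.h.p.\ every cube has $1+o(1)$ times its expected number of points. Letting the side tend slowly to zero, we find that $\varphi$ is bounded, uniformly Lipschitz, and satisfies $\varphi=J*F(\varphi)+o(1)$. Evaluating this at a minimum and at a maximum gives $\Ps-o(1)\le\varphi\le\Phi_+(\fs)+o(1)$.

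On $[\Ps,\Phi_+(\fs)]$ we have $F_{\fs}(u)\ge u$. Every local limit of translates of $\varphi$ is thus a bounded superharmonic function for the planar random walk with step density $J$. By recurrence it is constant, so it equals $\Ps$ or $\Phi_+(\fs)$. Since $\T$ is connected, $\varphi$ is uniformly close to one of these two values.

Let $v_{t+1}$ be $F(J*\rho_{v_t})$ clipped to $[\Ps-\eta,\Ps+\eta]$. If $F(\varphi)$ lies in this interval, induction shows that $v_t$ stays below $F(\varphi)$ and dominates the iteration that defines it.
\end{proof}

\section{The Critical Nucleus}

Near the spinodal, \eqref{field} will reduce to $(1-\Delta)w=w^2+h$, with a random source $h$. The next lemma says that the least $\int h^2$ for which this equation loses its solution is $4\pi/3$. Let $Y_\beta$ be the kernel of $(\beta-\Delta)^{-1}$ on $\R^2$, and $Y=Y_1$. These kernels are positive, radially decreasing and square integrable, and they decay exponentially. Discs are denoted by $B(x,R)$, and $B_R=B(0,R)$.

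\begin{lemma}\label{key}
\textup{(i)} For each $K<4\pi/3$ there are $\delta,R>0$ with the following property. If $h\ge0$ is bounded and $\int_{B(x,R)}h^2\le K$ for all $x$, then there is $W:\R^2\to[0,1]$, with the same periods as $h$, such that
\[
W\ge Y*(W^2+h)+\delta .
\]
\textup{(ii)} For each $K>4\pi/3$ there is a bounded, compactly supported $g\ge0$ such that $\psi=Y*g$ satisfies
\[
\int\frac{g^2}{4\psi}<\sqrt K\,\|\psi\|_2 .
\]
\end{lemma}

\begin{proof}
(i) Choose $\beta,q\in(0,1)$ with $K/q^2<4\pi\beta^3/3$, and define
\[
Z_0=0,\qquad Z_{t+1}=Y_\beta*(Z_t^2+h).
\]
We first show that
\begin{equation}\label{Zb}
Z_t\le\beta\qquad\text{if $h$ has compact support and }\|h\|_2^2<4\pi\beta^3/3 .
\end{equation}
The value $Z_t(0)$ is a finite sum of integrals indexed by trees, with a factor $Y_\beta$ for each edge and a factor $h$ for each leaf. By the Brascamp--Lieb--Luttinger inequality \cite{BLL}, an integral of a product of nonnegative functions of linear combinations of the variables does not decrease when each function is replaced by its symmetric decreasing rearrangement. It therefore suffices to bound $Z_t(0)$ for radial $h$.

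Solve $u''+u'/r=\beta u-u^2-h$ with $u(0)=\beta$ and $u'(0)=0$. The quantity $E=\beta u^2/2-u^3/3-u'^2/2$ satisfies
\[
E'=\frac{u'^2}r+hu'\ge-\frac{rh^2}4,\qquad\text{so}\qquad E(r)\ge\frac{\beta^3}6-\frac{\|h\|_2^2}{8\pi}>0 .
\]
Hence $u$ exists for all $r$ and stays in $(0,3\beta/2)$. Being bounded, it satisfies $u=Y_\beta*(u^2+h)$. Induction gives $Z_t\le u$, which proves \eqref{Zb}.

All terms of $Z_{t+1}-Z_t$ have degree greater than $t$ in $h$. Applying \eqref{Zb} to $h/q$ gives $Z_{t+1}-Z_t\le q^t$ when $h$ has compact support and $\|h\|_2^2\le K$.

Now assume only the local bound, with $R\ge1$. For fixed $t$, the function $Z_t$ is bounded in terms of $K$ and $t$. Deleting $h$ outside $B(x,R)$ changes $Z_t(x)$ by an amount that tends to zero as $R\to\infty$, uniformly in $h$. Both facts follow by induction from the decay and square integrability of $Y_\beta$. Put $w_0=(1-\beta)/2$ and $\delta=(w_0-w_0^2)/2$. We can thus choose $t$, and then $R$, so that $Z_{t+1}\le\beta+w_0$ and $Z_{t+1}^2-Z_t^2\le\delta$ everywhere. Then $W=w_0+Z_{t+1}\le1$, and
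\[
(1-\Delta)W=W^2+h+2\delta-(Z_{t+1}^2-Z_t^2)\ge W^2+h+\delta .
\]

(ii) The bound on $E'$ is an equality when $h=-2u'/r$. A source of this form appears in the instanton analysis of \cite{MS}. In the variable $\tau=|x|^2/4$ we have $\Delta=\tau\partial_\tau^2+\partial_\tau$ and $dx=4\pi\,d\tau$, and the equality case becomes
\begin{equation}\label{ode}
\tau\Omega''=\Omega(1-\Omega),\qquad\Omega(0)=1,\qquad\Omega'(0)=-\kappa<0 .
\end{equation}
The integrated equation has a unique local $C^1$ solution, continuous in $\kappa$. While $0<\Omega<1$ it is convex, so $1-\Omega\le\kappa\tau$ and $\Omega''\le\kappa$.

If $\kappa>2$, it follows that $\Omega$ vanishes before $\Omega'$ does. If $\kappa\le e^{-5}/2$, then $\Omega'$ vanishes first. Otherwise we would have $1/2\le\Omega\le1-\kappa/2$ on $[1,e^5]$, hence $\Omega''\ge\kappa/(4\tau)$ there and $\Omega'(e^5)>0$. Both outcomes are open conditions on $\kappa$, and $\Omega$ and $\Omega'$ cannot vanish together. Some $\kappa$ therefore gives a positive, decreasing, convex solution on $[0,\infty)$. Its limit is $0$, because $\Omega''$ is integrable.

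Let $\psi_0=-\Omega'$ and $g_0=2\Omega\psi_0$. Differentiating \eqref{ode} gives $(1-\Delta)\psi_0=g_0$. Since $\psi_0$ is bounded, $\psi_0=Y*g_0$. Multiplying \eqref{ode} by $\Omega'$ and integrating gives $\int\Omega'^2d\tau=1/3$; the boundary term vanishes because $\tau\Omega'$ is bounded. Thus
\[
\|\psi_0\|_2^2=\frac{4\pi}3,\qquad\int\frac{g_0^2}{4\psi_0}=4\pi\int_0^1\Omega^2\,d\Omega=\frac{4\pi}3 .
\]
Take $g=g_01_{B_R}$. As $g_0$ is radially decreasing, $Y*g\ge cg_0$ on $B_R$, with $c>0$ independent of $R\ge1$. Dominated convergence gives the claim for large $R$.
\end{proof}

\section{Comparison of Metric and Random Graphs}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
Let $f=\fs+s/\sqrt N$ with $s\in\R$ fixed, and let a bar denote the average over $\T$. The variable $Z=\sqrt N\,\overline{\zeta_{\Ps}}$ is asymptotically Gaussian with variance $\Ps$. By Lemma \ref{noise}, an exploration confined to $[\Ps-\eta,\Ps+\eta]$ has $\sup_t|\sqrt N\,\overline{\zeta_t}-Z|=O(\sqrt\eta)$ in probability. We show that ignition is decided by the sign of $as+Z$.

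If the network does not ignite, the second alternative of Lemma \ref{dich} holds. Averaging \eqref{field} gives
\[
0=\overline{F(\varphi)-\varphi}+\overline{\zeta_{F(\varphi)}}\ge(as+o(1))/\sqrt N+\overline{\zeta_{F(\varphi)}} .
\]
Since $\eta$ is arbitrary, $as+Z\le o(1)$ in probability on this event.

Conversely, fix $\delta>0$ and $\eps>0$ with $b\eps^2<\delta/4$. Define an exploration by $v_0=F(\Ps)$, $\varphi_t=J*\rho_{v_t}$, and $v_{t+1}=F(\tilde\varphi_t)$, where $\tilde\varphi_t$ is $\varphi_t$ clipped to $[\Ps,\Ps+\eps N^{-1/4}]$. Let $X_t$ be the solution of mean zero of $X_t-J*X_t=J*\zeta_t-\overline{\zeta_t}$. Doob's inequality for each Fourier mode gives
\[
\mathbb E\sup_t\|X_t\|_\infty\le\frac C{\sqrt N}\sum_{k\ne0}\frac{|\hat J(k)|}{1-\hat J(k)}\le\frac{CL^2\log L}{\sqrt N}=o(N^{-1/4}).
\]
Also $v_t\le v_{t+1}\le\max(\varphi_t,\Ps)+(as+b\eps^2+o(1))/\sqrt N$. So w.h.p., if $as+Z<-\delta$, then for all $t$
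\[
\varphi_t-X_t\le J*\big(\max(\varphi_t,\Ps)-X_t\big)-\delta/(2\sqrt N).
\]
At a maximum of $\varphi_t-X_t$ this is impossible unless that maximum is below $\Ps+\|X_t\|_\infty$. Hence $\varphi_t\le\Ps+o(N^{-1/4})$ and the upper clipping never acts. The exploration then dominates the iteration that defines $\varphi$, and there is no ignition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Fix $\alpha>0$ and choose $f$ by $N_\lambda A(f)=\alpha\Ps\ell$. We show that w.h.p.\ the network ignites if $\alpha<1$ and does not if $\alpha>1$.

\emph{Scaling.} Let $\mu=1-F'(\Phi_-)$. Taylor expansion gives $\mu^2\sim4ab(\fs-f)$ and $A\sim\mu^3/(6b^2)$. This shows that the two forms of \eqref{area} agree, and that $\mu\asymp(\ell/n)^{1/3}\to0$.

Measure lengths in units of $\lambda/(2\sqrt\mu)$. The torus then has area $e^{\ell+o(\ell)}$, the neurons have density $n\lambda^2/(4\mu)$, and $J$ becomes a density $J_\mu$ with $\hat J_\mu(k)=1-\mu|k|^2+o(\mu)$. Put
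\[
w=\frac b\mu(\varphi-\Phi_-),\qquad\tilde\zeta=\frac b{\mu^2}\,\zeta,\qquad Y_n=\mu\sum_{j\ge1}(1-\mu)^{j-1}J_\mu^{*j},
\]
where $\zeta$ is formed with the new density. In these units the bound of Lemma \ref{noise} reads
\begin{equation}\label{bern}
\sup_t|\langle g,\tilde\zeta_t-\tilde\zeta_0\rangle|\le C\big(\|g\|_2\sqrt{\eta y/\ell}+\mu^2\|g\|_\infty\,y/\ell\big).
\end{equation}

Put $K_\alpha=4\pi/(3\alpha)$. Let $v$ be a constant near $\Ps$, and let $\|g\|_2=1$ and $\|g\|_\infty=O(1)$. One neuron contributes $O(\mu^2/\ell)$ to $\langle g,\tilde\zeta_v\rangle$. The Poisson exponential formula therefore gives $\log\mathbb E\,e^{\theta\ell\langle g,\tilde\zeta_v\rangle}\sim\ell\theta^2K_\alpha v/(4\Ps)$ for fixed $\theta$. By the G\"artner--Ellis theorem, for fixed $y>0$,
\begin{equation}\label{md}
\mathbb P\{\langle g,\tilde\zeta_v\rangle>y\}=\exp\Big(-(1+o(1))\frac{\Ps y^2}{vK_\alpha}\,\ell\Big).
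\end{equation}

The transform $\hat Y_n=\mu\hat J_\mu/(1-(1-\mu)\hat J_\mu)$ converges locally uniformly to $(1+|k|^2)^{-1}$ and is bounded by $C(1+|k|^2)^{-1}$. Hence $Y_n-Y\to0$ in $L^2$ of the torus, the kernels being periodized. The same holds in $L^1$, since both are probability densities and $Y$ is tight. The Fourier bound and the smoothness of $J$ also give
\begin{equation}\label{mod}
\|Y_n(\cdot+z)-Y_n\|_2\le C|z|^{1/2},\qquad\|Y_n\|_\infty\le C\mu^{-1},\qquad\|\nabla Y_n\|_\infty\le C\mu^{-3/2}.
\end{equation}

\emph{No ignition for $\alpha>1$.} Choose $K\in(K_\alpha,4\pi/3)$, and take $\delta,R$ from Lemma \ref{key}(i). Define an exploration by $v_0=\Phi_-$, $\varphi_t=J_\mu*\rho_{v_t}$, and $v_{t+1}=F(\tilde\varphi_t)$, where $\tilde\varphi_t$ is $\varphi_t$ clipped to $[\Phi_-,\Phi_-+\mu/b]$. Let $w_t$ be the rescaled $\varphi_t$, and put $X_t=Y_n*\tilde\zeta_t$.

Tile the torus by squares of side $r+o(1)$, with $r$ small, and let $h$ equal the average of $\tilde\zeta_0$ on each square. The functions that are constant on squares and supported near a disc of radius $R$ form a space of bounded dimension. Apply \eqref{md} to a fine net of its unit sphere, and sum over the $e^{\ell+o(\ell)}$ positions of the disc. Since $K>K_\alpha$, w.h.p.
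\begin{equation}\label{h}
\int_{B(x,R)}h^2\le K\quad\text{for all }x,\qquad\text{and in particular }|h|\le C/r .
\end{equation}

We claim that for small $r$, w.h.p.,
\begin{equation}\label{X}
\sup_t\|X_t-Y*h\|_\infty\le\delta/4 .
\end{equation}
Consider nested grids of mesh about $2^{-j}$. Use \eqref{mod} and Lemma \ref{noise} with $y=2\ell+2j$. W.h.p., for all $j$ and $t$, the increments of $X_t$ between neighboring points of the $j$th grid are at most
\[
C(1+j)\big(2^{-j/2}+\mu\min(1,2^{-j}\mu^{-1/2})\big).
\]
The sum over $j\ge j_0$ is small for a large fixed $j_0$ and all large $n$. By \eqref{h}, the modulus of continuity of $Y*h$ is bounded in terms of $K$ alone. It is thus enough to bound $X_t-Y*h$ at the $e^{\ell+o(\ell)}$ points $x$ of the $j_0$th grid.

At these points use \eqref{bern} with $y=2\ell$. First, $X_t(x)-X_0(x)=o(1)$, because here $\eta=O(\mu)$. Second, $X_0(x)-Y_n*h(x)=\langle g,\tilde\zeta_0\rangle$, where $g$ is $Y_n(x-\cdot)$ minus its averages on the squares. By \eqref{mod}, $\|g\|_2\le C\sqrt r$, so this term is at most $C\sqrt r+o(1)$. Third, $(Y_n-Y)*h=o(1)$. This proves \eqref{X}.

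Let $W$ be given by Lemma \ref{key}(i) for $|h|$, and put
\[
\Theta_t=Y_n*(W^2+|h|-h+\delta/2)+X_t .
\]
By \eqref{X}, $0\le\Theta_t\le W$ for large $n$. The definition of $Y_n$ gives
\[
\Theta_t\ge J_\mu*\big((1-\mu)\Theta_t+\mu(W^2+\delta/2+\tilde\zeta_t)\big).
\]
We prove $w_t\le W$ by induction. Suppose that $t=0$ or $w_{t-1}\le W$. Expanding $F$ at $\Phi_-$ and using $w_{t-1}\le w_t$, we get
\[
w_t\le J_\mu*\big((1-\mu)(w_t)_++\mu(W^2+\delta/2+\tilde\zeta_t)\big).
\]
Subtract the two inequalities. Since $\Theta_t\ge0$, we obtain $\max(w_t-\Theta_t)\le(1-\mu)\max(w_t-\Theta_t)_+$. Hence $w_t\le\Theta_t\le W\le1$. The upper clipping never acts, so $\varphi\le\Phi_-+\mu/b$.

\emph{Ignition for $\alpha<1$.} Choose $4\pi/3<K<K'<K_\alpha$, and take $g,\psi$ from Lemma \ref{key}(ii) for $K$. Put $\psi_n=Y_n*g$, which tends to $\psi$ uniformly and in $L^2$. Suppose that the second alternative of Lemma \ref{dich} holds. Then $\varphi-\Phi_-=o(1)$ uniformly, and \eqref{field} becomes
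\[
w=Y_n*\big((1+o(1))w^2+\tilde\zeta_{F(\varphi)}\big).
\]
Pair this equation with $g$ and maximize pointwise over $w$:
\begin{equation}\label{dual}
\langle\psi_n,\tilde\zeta_{F(\varphi)}\rangle=\int\big(gw-(1+o(1))\psi_nw^2\big)\le(1+o(1))\int\frac{g^2}{4\psi_n}<\sqrt K\,\|\psi\|_2 .
\end{equation}
The same holds for every translate of $\psi_n$.

Let $\psi'=\psi1_{B_{R'}}$, and place $e^{\ell+o(\ell)}$ translates of it with disjoint supports. Their pairings with $\tilde\zeta_0$ are independent. If $R'$ is large and $\eta$ is small, \eqref{md} shows that w.h.p.\ one of them exceeds $\sqrt{K'}\|\psi\|_2$. By \eqref{bern} with $y=2\ell$, w.h.p.\ all these translates satisfy
\[
\sup_t|\langle\psi_n,\tilde\zeta_t\rangle-\langle\psi',\tilde\zeta_0\rangle|\le C\big(\|\psi-\psi'\|_2+\sqrt\eta\big)+o(1).
\]
Since $F(\varphi)=\lim v_t$, this contradicts \eqref{dual} for large $R'$ and small $\eta$. So w.h.p.\ $\varphi\ge\Phi^\circ$ everywhere.
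\end{proof}

\section{Comparison with Maxwell's Construction}

We now prove Theorem \ref{T2}, in the original units. In an exponentially large network the density of marked points can differ from its mean by a finite factor somewhere. We describe such regions, estimate their cost, and then show that they determine the threshold.

\paragraph{Nuclei.}
A \emph{nucleus} is a bounded measurable function $\gamma\ge1$ on $\R^2\times[0,1]$ that equals $1$ outside a bounded set. Its cost is
\[
H(\gamma)=\frac1{\pi\lambda^2}\iint(\gamma\log\gamma-\gamma+1).
\]
Put $G(x,v)=\int_0^v\gamma(x,u)\,du$. The \emph{field} $\varphi^\gamma$ is the limit of the iteration $\varphi\mapsto J*G(\cdot,F(\varphi))$ started at $0$. The mass of $\gamma$ above a unit disc is at most $C(1+H)$, so $\varphi^\gamma$ and its gradient are bounded in terms of $H$.

The field tends to $\inf\varphi^\gamma$ at infinity, by the standard reflection argument. Suppose that $\gamma=1$ for $|x|\ge D$, and take a line that misses $B_D$. Since $J$ is radially nonincreasing and $\gamma\ge1$, induction shows that each iterate is at least as large on the side of $B_D$ as at the mirror image. If $|y|>|x|+2D$, the bisector of $x$ and $y$ is such a line, so $\varphi^\gamma(y)\le\varphi^\gamma(x)$.

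The limit is a fixed point of $F$. For $0<f<\fs$ we say that $\gamma$ \emph{ignites} if the limit exceeds $\Ps$. Otherwise the limit is $\Phi_-$. Define
\begin{equation}\label{fc}
I(f)=\inf\{H(\gamma):\gamma\text{ ignites at }f\},\qquad f_c(\xi)=\inf\{f\in(0,\fs):I(f)<\xi\},
\end{equation}
where an empty infimum means $\infty$ and $\fs$, respectively.

The function $I$ is nonincreasing, and it is strictly decreasing where $0<I<\infty$. Indeed, let $f'>f$. On the bounded range of the fields, $F_{f'}-F_f$ has a positive lower bound. If $\gamma$ ignites at $f$ and $H(\gamma)\le I(f)+1$, then $1+(1-\eps)(\gamma-1)$ ignites at $f'$, for some $\eps>0$ independent of $\gamma$. By convexity its cost is at most $(1-\eps)H(\gamma)$. It follows that $f_c$ is continuous.

\paragraph{Fronts.}
The next lemma is the classical equal-area argument for fronts \cite{EM,YJNP}, with an allowance for curvature. Let $J_1$ be the one-dimensional marginal of $J$, and $C_1=\max J_1$.

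\begin{lemma}\label{front}
Let $0\le f<\fs$, $\bar u\in(0,1)$ and $\delta\in\R$ satisfy
\begin{equation}\label{cond}
\int_{u_0}^{\bar u}(F(u)+\delta-u)\,dF(u)>0\qquad\text{for all }u_0\in[0,\bar u).
\end{equation}
Let $\varphi\ge0$ be radially nonincreasing, with $\varphi\ge\bar u$ on $B_R$ for some $R\ge2$. Suppose that
$\varphi\ge J*F(\min(\varphi,\bar u))+\delta+C_1/|x|$ outside $B_R$. Then $\varphi\ge\bar u$ everywhere.
\end{lemma}

\begin{proof}
Regard $p=\min(\varphi,\bar u)$ as a function of the radius, equal to $\bar u$ on the negative axis. For $r\ge2$ and $|z|\le1$ we have $|(r,0)+z|\le r+z_1+1/r$. So the planar convolution $J*F(p)$ at radius $r$ is at least $J_1*F(p)(r)-C_1/r$. It follows that $q=\min(\bar u,J_1*F(p)+\delta)\le p$.

The function $q$ is Lipschitz and nonincreasing, and $q\ge J_1*F(q)+\delta$ wherever $q<\bar u$. Condition \eqref{cond} implies $F(\bar u)+\delta\ge\bar u$, so $q(-\infty)=\bar u$. Suppose that $u_0=q(+\infty)<\bar u$, and integrate the inequality against $-dF(q)$. Since $J_1$ is even, the convolution contributes $(F(\bar u)^2-F(u_0)^2)/2$. Thus $\int_{u_0}^{\bar u}(u-F-\delta)\,dF\ge0$. As $dF=0$ on the negative axis, this contradicts \eqref{cond}.
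\end{proof}

The function $u_0\mapsto\int_{u_0}^{\Phi_+}(F-u)\,dF$ decreases until $\Phi_-$, where it equals $A_+-A$. It then increases until $\Phi_u$ and decreases to $0$. Condition \eqref{cond} therefore holds in two cases:
\begin{itemize}
\item[(F1)] $f=f_M$, $\bar u=\Phi_+$, and any $\delta>0$;
\item[(F2)] $f>f_M$, $\bar u\in(\Phi^\circ,\Phi_+)$ close to $\Phi_+$, and some $\delta<0$.
\end{itemize}
In case (F2) we take $R\ge\max(2,C_1/|\delta|)$, so that $\delta+C_1/|x|\le0$ outside $B_R$.

\begin{lemma}\label{cost}
If $f_M>0$, then $I(f_M+s)\asymp\log(1/s)$ as $s\downarrow0$. If $f_M<0$, then $I$ is bounded on $(0,\fs)$.
\end{lemma}

\begin{proof}
\emph{Upper bound for $f_M>0$.} Take $\gamma=1+K/(1+|x|)$ for $u\le f_M$ and $|x|\le K'/s$, and $\gamma=1$ elsewhere. Its cost is $O(\log(1/s))$. Its field is radially nonincreasing, and with $\bar u=\Phi_+(f_M)$,
\[
\varphi^\gamma\ge J*F_{f_M}(\min(\varphi^\gamma,\bar u))+s(1-\Psi(1))+\frac{cK}{1+|x|}1_{\{|x|\le K'/s-1\}} .
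\]
For large constants $K$ and $K'$, Lemma \ref{front} applies in case (F1), with $R=2$ and $\delta=s(1-\Psi(1))/2$. So $\gamma$ ignites.

\emph{Lower bound for $f_M>0$.} We use a balance of surface and random energies, as in Imry and Ma \cite{IM}, at every scale. Let $\gamma$ ignite at $f_M+s$, with cost $H$. Put $e=\int_0^1(\gamma-1)\,du$, $g_1=J*(e1_{e\le1})$ and $g_2=J*(e1_{e>1})$. Jensen's inequality gives $\|g_1\|_2^2+\|g_2\|_1\le CH$. Define
\[
\sigma_0=\Phi_-,\qquad\sigma_{t+1}=F(J*\sigma_t+g_1+g_2).
\]
These functions increase, and each equals $\Phi_-$ outside a bounded set. Their limit is at least $F(\varphi^\gamma)>\Ps$. For $\sigma=\Phi_-+\tau$ put
\[
\mathcal E(\sigma)=\int\mathcal U(\sigma)+\frac12\int\tau(\tau-J*\tau)-\int(g_1+g_2)\tau,\qquad
\mathcal U(v)=\int_{\Phi_-}^v(F^{-1}(y)-y)\,dy .
\]
If $\sigma_t\le\sigma\le\sigma_{t+1}$, then $\mathcal E(\sigma)-\mathcal E(\sigma_t)\le-\frac12\int(\sigma-\sigma_t)\,J*(\sigma-\sigma_t)\le0$. Pass from $\sigma_t$ to $\sigma_{t+1}$ on a continuously growing disc. For every $V>0$ this yields a $\sigma$ with $\mathcal E(\sigma)\le0$ for which $S=\{\sigma>\Ps\}$ has area $V$.

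For small $s$ we have $\mathcal U\ge A-A_+\ge-Cs$, and $\mathcal U(v)\ge c(v-\Phi_-)^2$ on $[\Phi_-,\Ps]$. Let
\[
\theta=\min\Big(1,\frac\tau{\Ps-\Phi_-}\Big),\qquad P=\int_{S^c}\theta^2+\int\theta(\theta-J*\theta).
\]
Apply Young's inequality to $\int_{S^c}g_1\tau$. Then $\mathcal E(\sigma)\le0$ gives
\[
cP\le\int_Sg_1+CsV+CH .
\]
We next bound $P$ from below by the Modica--Mortola argument. For $u=J*\theta$, Plancherel's theorem gives $\|u-\theta\|_2^2+\|\nabla u\|_2^2\le CP$. Hence $\|u(1-u)\|_2^2\le CP$ and $\|\nabla(3u^2-2u^3)\|_1\le CP$. By Sobolev's inequality, $\{u>1/2\}$ has area at most $CP^2$. So $V\le CP^2+CP$, and $P\ge c\sqrt V$ for $V\ge1$.

The decreasing rearrangement $g_1^*$ therefore satisfies $\int_0^Vg_1^*\ge c\sqrt V$ whenever $C(1+H)^2\le V\le c/s^2$. Hardy's inequality gives
\[
CH\ge4\|g_1\|_2^2\ge\int_0^\infty\Big(\frac1V\int_0^Vg_1^*\Big)^2dV\ge c\log\frac c{s^2(1+H)^2}.
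\]
Thus $H\ge c\log(1/s)$ for small $s$.

\emph{The case $f_M<0$.} Take $\bar u,\delta,R$ from (F2) at $f=0$. For $f>0$ let $\gamma=1+Ku^{1/m-1}$ above $B_R$, with its values on $u\le f$ replaced by their average. The cost is bounded uniformly in $f$. Since $\Psi(u)\ge c\min(u,1)^m$, the number $y=\min_{B_R}\varphi^\gamma>0$ satisfies $y\ge c'K\min(y,1)$. For large $K$ this forces $y\ge1$. Lemma \ref{front}, applied with $F_0\le F_f$, shows that $\gamma$ ignites.
\end{proof}

Lemma \ref{cost} gives parts (ii) and (iii) of Theorem \ref{T2}. It also shows that $I(f)<\infty$ only if $f>f_M$. It remains to prove that $f_N\to f_c(\xi)$, and to deduce (i). Cut $\T\times[0,1]$ into cubes of side $\eps$, with $1/\eps$ a large integer.

\paragraph{Ignition above $f_c(\xi)$.}
For $f>\fs$, finitely many iterations and the law of large numbers give ignition. Let $f_c(\xi)<f<\fs$. Some $\gamma$ with $H(\gamma)<\xi$ ignites at some $f_0<f$. At $f$ its field has a limit that is at least $\Phi_u(f_0)>\Phi_u(f)$, so $\varphi^\gamma\ge\Phi_+$ everywhere.

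Take $\bar u,R$ from (F2). A finite iterate for $\gamma$ exceeds $\bar u$ on $B_R$. Say that the nucleus \emph{occurs} at a lattice point $z$ if every cube $Q$ within a fixed large distance of $z$ has at least $(1-\eps)n\int_Q\gamma(x-z,u)\,dx\,du$ points. For small $\eps$, comparing finitely many iterates shows that $\varphi\ge\bar u$ on $B(z,R)$ on this event. The event is increasing in the point process. By Poisson tail estimates and Jensen's inequality, its probability is at least $e^{-N_\lambda(H(\gamma)+o(1))}$. Choose $e^{N_\lambda(\xi+o(1))}$ well separated points $z$. The number of occurrences is binomial with diverging mean, so w.h.p.\ it is at least half its mean.

Next iterate $\chi\mapsto\max(\bar u1_{B_R},J*F(\chi))$ from $\bar u1_{B_R}$. By Lemma \ref{front} the limit is at least $\bar u$ everywhere, hence at least $F(\bar u)>\bar u$. So a finite iterate exceeds $\bar u$ on $B_{R+1}$. Call $z$ \emph{good} if all cubes within a fixed large distance have at least $1-\eps$ times their expected number of points. For small $\eps$ and good $z$, the bound $\varphi\ge\bar u$ spreads from $B(z,R)$ to $B(z,R+1)$. It therefore spreads through clusters of good points.

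The good points form a finitely dependent site percolation whose density tends to $1$. Such a process dominates an independent one with density tending to $1$ \cite{LSS}. The largest cluster of the latter w.h.p.\ contains a fraction $1-o(1)$ of the sites \cite{DP}. So the decreasing event that $z$ is not in a good cluster containing a fraction $1-\eps$ of the sites has probability $o(1)$. By Harris's inequality this remains true given that the nucleus occurs at $z$. Markov's inequality now shows that w.h.p.\ some occurrence lies in such a cluster. Then $\Phi_N(f)\ge(1-\eps)\bar u$, and the network ignites.

\paragraph{No ignition below $f_c(\xi)$.}
Let $f<f_c(\xi)$. By strict monotonicity there are $f'\in(f,\fs)$ and $\xi'$ with $\xi<\xi'<I(f')$. Fields of cost at most $\xi'$, and their gradients, are bounded by some $C_0$. Choose a small $\eta>0$ with
\begin{equation}\label{slack}
F_f(u+2\eta)+\eta\le F_{f'}(u)\qquad\text{for }0\le u\le C_0,
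\end{equation}
and then choose $\eps\ll\eta$.

In each cube divide the number of points by its mean, round down to a multiple of $\eps$, and take the maximum with $1$. Call the result $\bar\gamma$, and call the cube a \emph{defect} if $\bar\gamma>1$. For any fixed $R$, Cram\'er's theorem and a union bound show that w.h.p.\ the cost of $\bar\gamma$ above every disc of radius $R$ is at most $\xi'$. Each such disc then has at most $M$ defects, with $M$ independent of $R$.

Up to translation, there are finitely many patterns of defects, with their values, that lie within distance $d$ of one defect and cost at most $\xi'$. None ignites at $f'$. So there is a nondecreasing function $r(d)\ge d+1$ such that all their fields at $f'$ are within $\eps$ of $\Phi_-(f')$ beyond distance $r(d)$. Put $d_0=1$, $d_{j+1}=10r(d_j)+10$ and $R=d_{M+1}+1$.

Each defect $z$ has a level $j\le M$ such that no defect lies at a planar distance in $(d_j,d_{j+1}]$ from it. Its \emph{cluster} consists of the defects within distance $d_j$. Any two clusters are nested or disjoint. Choose one center $z$ for each maximal cluster. The discs $B(z,r(d_j))$ are then at distance more than $5$ from each other. On each of these discs let $\chi$ be the field, at $f'$, of its cluster. Elsewhere let $\chi=\Phi_-(f')$.

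On any disc $B(x,2)$, the function $\chi$ is within $\eps$ of a field $\varphi^\gamma$ at $f'$ whose nucleus agrees with $\bar\gamma$ there. By \eqref{slack}, a cube in this disc that meets the region below $F_f(\chi+\eta)$ lies entirely below $F_{f'}(\varphi^\gamma)$. Its normalized count is at most $\bar\gamma+\eps$. Summing over cubes gives
\[
J*\rho_{F_f(\chi+\eta)}(x)\le\varphi^\gamma(x)+C\eps\le\chi(x)+\eta .
\]
Hence $\varphi\le\chi+\eta$. A given cube is a defect with probability $o(1)$, so the discs w.h.p.\ cover a vanishing fraction of $\T$. Thus $\Phi_N(f)\le\Phi_-(f')+\eta+o(1)$, and there is no ignition. This proves $f_N\to f_c(\xi)$.

Finally, let $\xi_j\to0$. Choose $n_j$ and $L_j$ so large that $\ell\sim\xi_jN_\lambda$ and that $|f_N-f_c(\xi_j)|\le\xi_j$ with probability at least $1-1/j$. Theorem \ref{T1}(b) applies along this sequence and gives (i). In particular $f_c<\fs$. This completes the proof of Theorem \ref{T2}. \qed

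\section{Discussion}

Within this model, Theorems \ref{T1} and \ref{T2} justify the use of the random graph in \cite{Cohen} and quantify its error. They confirm the conclusion of \cite{TE} that a shift of order one needs $\log N$ of order $N_\lambda$. The two limiting laws proposed there, which were derived with a step-function response, do not hold at fixed degree. Near the spinodal the optimal nucleus is weak and wide, with radius of order $\lambda(N_\lambda/\ell)^{1/6}$, and this changes the exponent from $1/2$ to $2/3$.

For exponentially large networks the sign of the Maxwell point decides the outcome. If $f_M<0$, the threshold vanishes at a finite $\xi$, so the decrease to zero suggested in \cite{Cohen} does take place. If $f_M>0$, it stays above $f_M$ for every $\xi$. The approach is exponential in $\xi$ because a growing droplet of radius $r$ needs an excess drive of order $1/r$, whose cost $\int r^{-2}\,dx$ is only logarithmic in the plane.

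The values quoted in \cite{TE} for cultures are $N=10^5$--$10^6$ and $N_\lambda=500$--$10^4$. They give $N_\lambda^{4/3}\approx4\times10^3$--$2\times10^5$, so the experiments lie near or beyond the size at which geometry first matters. Our theorems are asymptotic and give no error bounds at these values. They also do not cover the narrow window between the two parts of Theorem \ref{T1}, the large-$\xi$ behavior when $f_M=0$, degree distributions that are not mixed Poisson, or inhibitory neurons.

\end{document}
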